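# Spatially Coherent Matching for Arbitrary Neighborhood Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boykov and Huttenlocher showed that when the features of an object form a chain, the graph cut energy of their matching model is essentially computed by a morphological dilation. We determine, up to doubly logarithmic factors, how well dilations can do for arbitrary neighborhood systems. In any undirected graph with $n$ vertices and nonnegative capacities, the minimum cut separating a set $U$ from a fixed terminal is within a factor $O(\log n\,(\log\log n)^2)$ of a weighted count of fixed sets that meet $U$. The same count works for all $U$. A factor $\Omega(\log n)$ is necessary, even on a pixel lattice with uniform weights.

As a consequence, for any attractive pairwise prior with polynomially bounded integer parameters, the optimal matching energy can be estimated within the above factor at all translations by polylogarithmically many binary dilations. Here energy is measured relative to a perfect match, and feature costs are read from a common integer cost image. The dilation masks do not depend on the image. We prove that they exist, but do not give an efficient way to construct them.

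## 1 Introduction

This paper is about the relation between two ways of scoring a match of a partly occluded object. The first places a Markov random field (MRF) prior on the set of visible features and minimizes the posterior energy by a graph cut [2], [9]. It handles any attractive pairwise interactions, but it needs a new cut at each location of the object. The second is the *spatially coherent matching* (SCM) of Boykov and Huttenlocher [2], which dilates the set of unmatchable features and counts the result. Those authors proved that the two agree, after a linearization of the energy, when the features form a chain. Their argument does not extend to other neighborhood systems.

We ask whether every prior has a counterpart of SCM, if arbitrary weighted structuring elements are allowed. We show that it does, up to a factor $O(\log n\,(\log\log n)^2)$, where $n$ is the number of vertices in the graph. The bound is independent of the topology and of the interaction strengths. We also show that no such rule achieves a factor $o(\log n)$ on the four-connected lattice. Thus the worst-case price of replacing a graph cut by a dilation count is $(\log n)^{1+o(1)}$.

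In combinatorial optimization, dilation counts are called *coverage functions*. Devanur et al. [5] studied which submodular functions they approximate. They obtained the tight factor $e/(e-1)$ for budgeted additive functions, and observed that general monotone submodular functions require a polynomial factor. For cuts, the best bound we know to follow from earlier work is $O(\log^2 n)$. One first replaces the graph by a distribution of trees, following Räcke [14], and then applies the rounding of Garg, Konjevod and Ravi [8] to each tree. Each step loses a logarithm, and later tree approximations of cuts [15], [16] also lose one in the first step.

Our approach contrasts with this one in that the two losses are not multiplied. We build a hierarchy of overlapping fractional clusters in which each unit of cut capacity is charged once, rather than once per level. This property is modeled on Gustin's boxing inequality in Euclidean space [10]. The use of entropy to pay for cluster boundaries is familiar from expander decompositions (see [1]). The main new tool is a flow that mixes labels as it transports them, suggested by flux-limited diffusion [3]. The passage from a tree to a coverage function uses the classical identification of capacities with hitting probabilities [4], [12].

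In Section 2 we define the matching energy and state the main theorem. Section 3 describes one step of the decomposition, and Section 4 assembles these steps into a proof. In Section 5 we prove the lower bound for the lattice and apply the theorem to the search over translations.

## 2 The Matching Framework

### 2.1 Posterior Energy

An object has features $M=\{1,\dots,m\}$. At a location $L$, a configuration $S\in\{0,1\}^M$ says which features are matched. Up to an additive constant, the energy of [2] has the form

$$H_L(S)=\sum_{\{i,j\}}\beta_{\{i,j\}}\,\delta(S_i\ne S_j)+\sum_{i:S_i=0}a_i+\sum_{i:S_i=1}d_i(L),\tag{1}$$

where $\beta_{\{i,j\}}\ge0$ and $\delta(\cdot)$ is the indicator of a condition. The cost $d_i(L)\in[0,\infty]$ is the negative log-likelihood of matching feature $i$, normalized to be zero for a perfect observation. We assume $a_i\ge 0$, so that a perfect observation is never evidence against a match. A perfect match then has energy zero.

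Let $G=(V,E)$ be an undirected graph with capacities $c_e\ge0$ and a terminal $o\in V$. For edge weights $w$, let $w(\partial X)$ be the total weight of the edges with exactly one end in $X$. For $U\subseteq V\setminus\{o\}$ define

$$f(U)=\min\{c(\partial T):\ U\subseteq T\subseteq V\setminus\{o\}\}.\tag{2}$$

In the Hausdorff model of [2], each $d_i(L)$ is $0$ or $\infty$. Join features $i$ and $j$ with capacity $\beta_{\{i,j\}}$, and join $i$ to $o$ with capacity $a_i$. Then

$$\min_S H_L(S)=f(U_L),\tag{3}$$

where $U_L=\{i:d_i(L)=\infty\}$ is the set of unmatchable features.

Graded likelihoods fit the same form. Suppose the finite costs are integers below $2^b$. For $0\le k<b$, attach to feature $i$ a pendant vertex $(i,k)$ with capacity $2^k$. Add it to $U_L$ when $d_i(L)$ is finite and its $k$th bit is 1. Then (3) still holds, and $G$ has $m(b+1)+1$ vertices. In both cases the graph is fixed, and the image enters only through $U_L$.

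### 2.2 Dilation Counts

A *dilation count* is a function

$$g(U)=\sum_{\emptyset\ne C\subseteq V\setminus\{o\}}\omega_C\cdot\delta(C\cap U\neq\emptyset),\qquad \omega_C\ge0 .\tag{4}$$

The sets $C$ are its structuring elements.

**Example 1** With singleton elements of weight one, $g(U_L)=|U_L|$, which determines the Hausdorff fraction. With one ball of radius $R$ around each feature, $g(U_L)$ is the size of the dilation of $U_L$ used by SCM. On a closed chain with $a_i=1$ and $\beta_{\{i,j\}}=R$ for neighbors, this count equals $f(U_L)$. □

**Theorem 1** *For every undirected graph with at most $n$ vertices ($n\ge16$), nonnegative capacities and a terminal $o$, there is a dilation count $g$ such that*

$$g(U)\le f(U)\le D(n)\,g(U)\qquad\text{for all }U\subseteq V\setminus\{o\},$$

*where $D(n)=O(\log n\,(\log\log n)^2)$ with an absolute implied constant.*

The idea of the proof is as follows. In a hierarchy of clusters, each cluster must be connected to its parent by a flow. Ordinarily the flows at different levels reuse the same edges, so a cut is charged at every level. We instead give the capacity used by such a flow to a separate child, which is decomposed in its turn. The difficulty is to find flows that occupy regions of small perimeter.

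## 3 Fractional Decomposition

### 3.1 Entropy

For a measure $\mu$ on $V$ we write $|\mu|=\mu(V)$ and $\mu(u)=\sum_x\mu(x)u(x)$. For a nonnegative vector $v$ with sum $|v|$, let

$$h(v)=\sum_i v_i\ln(|v|/v_i).$$

This function is nonnegative, homogeneous and concave, hence superadditive and monotone. For $u\ge0$ and edge weights $w$ let

$$\mathrm{Ent}_\mu(u)=\mu(u\ln u)-\mu(u)\ln\frac{\mu(u)}{|\mu|},\qquad \mathrm{TV}_w(u)=\sum_{e=\{x,y\}}w_e|u(x)-u(y)|,$$

with $\mathrm{Ent}_0=0$. The formula $\mathrm{Ent}_\mu(u)=\inf_{t>0}\mu(u\ln(u/t)-u+t)$ shows that Ent is monotone and homogeneous in $\mu$. It is also convex and homogeneous in $u$. Writing $u$ as an integral of indicators of its level sets, we see that an inequality $\lambda\,\mathrm{Ent}_\mu(u)\le\mathrm{TV}_w(u)$ holds for all $u\ge0$ once it holds for indicators. For these,

$$\mathrm{Ent}_\mu(1_X)=\mu(X)\ln(|\mu|/\mu(X)).$$

**Lemma 1** *Given $\mu$, $w$ and $\lambda>0$, there is a partition $Z$ of $V$ with the following properties. First, $\sum_{z\in Z}w(\partial z)\le2\lambda\Delta$, where $\Delta=h((\mu(z))_{z\in Z})$. Second, if $w^z$ is $w$ restricted to the edges inside the block $z$, then*

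$$\lambda\,\mathrm{Ent}_{\mu1_z}(u)\le\mathrm{TV}_{w^z}(u)\qquad\text{for all }u\ge0.\tag{5}$$

PROOF: Choose $Z$ to minimize $\frac12\sum_z w(\partial z)-\lambda\Delta$. Comparison with the trivial partition gives the first claim. Splitting $z$ into $X$ and $z\setminus X$ adds $w^z(\partial X)$ to the first term. It increases $\Delta$ by $h(\mu(X),\mu(z\setminus X))\ge\mathrm{Ent}_{\mu1_z}(1_X)$. Minimality gives (5) for indicators. ■

### 3.2 Flows that Mix Labels

A *soft labeling* $p$ assigns to each vertex $x$ a probability vector $p(x)=(p^z(x))_{z\in Z}$. On an edge $e=\{x,y\}$ we set $p^z(e)=\frac12(p^z(x)+p^z(y))$. Let

$$\mathrm{TV}_w(p)=\sum_z\mathrm{TV}_w(p^z),\qquad \mu[p]=\sum_x\mu(x)\,h(p(x)).$$

Expanding the definitions gives

$$\sum_z\mathrm{Ent}_\mu(p^z)=h\big((\mu(p^z))_z\big)-\mu[p].\tag{6}$$

The next lemma transports labeled mass from one measure to another. Each label uses an edge only in proportion to its presence there, and the variation of the labels is paid for by entropy.

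**Lemma 2** *Let $\nu,\nu'$ be measures with $|\nu(X)-\nu'(X)|\le w(\partial X)$ for all $X\subseteq V$. For every soft labeling $p_\circ$ there is a soft labeling $p$ such that*

$$|\nu(p_\circ^z1_X)-\nu'(p^z1_X)|\le4\,(wp^z)(\partial X)\quad\text{for all }z\text{ and }X,\tag{7}$$

$$\tfrac12\mathrm{TV}_w(p)\le\nu'[p]-\nu[p_\circ].\tag{8}$$

PROOF: By the feasibility theorem for flows [7], there are $F_{xy}\ge0$ with $F_{xy}+F_{yx}\le w_{xy}$ and net outflow $\nu(x)-\nu'(x)$ at each $x$.

Fix $\epsilon\in(0,1)$. Add $\epsilon$ to every $\nu(x)$ and $\nu'(x)$, and mix $p_\circ$ with an $\epsilon$ fraction of the uniform labeling. Now $\nu(x)p_\circ^z(x)>0$ always. We prove (7) and (8) for the perturbed data, with an error $\epsilon\,w(E)$ in (8). The lemma follows by compactness as $\epsilon\to0$.

In addition to following $F$, labels will be exchanged across edges. For probability vectors $u,v$ put $P(z,z')=u^zv^{z'}$ and

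$$\xi(z,z')=\min\{P(z,z'),\ \epsilon^{-1}(P(z,z')-P(z',z))_+\},\qquad J^z_{u,v}=\sum_{z'}\big(\xi(z,z')-\xi(z',z)\big).$$

The vector $J_{u,v}$ is continuous in $(u,v)$ and has coordinate sum zero. It satisfies $J_{v,u}=-J_{u,v}$ and $-v^z\le J_{u,v}^z\le u^z$.

For positive $u,v$ we claim that

$$\sum_zJ^z_{u,v}\ln\frac{u^z}{v^z}=\sum_{z,z'}\xi(z,z')\ln\frac{P(z,z')}{P(z',z)}\ \ge\ \tfrac12\|u-v\|_1-\epsilon.\tag{9}$$

Only pairs with $P=P(z,z')>P'=P(z',z)$ contribute. If $P-P'\ge\epsilon P$, the term is $P\ln(P/P')\ge P-P'$. Otherwise it is at least $0\ge P-P'-\epsilon P$. Finally, $\sum(P-P')_+$ is the total variation distance between $u\otimes v$ and $v\otimes u$. This is at least the distance between their first marginals, which proves (9).

For a soft labeling $p$ define

$$\Phi_x(p)=\nu(x)p_\circ(x)-\nu'(x)p(x)-\sum_y\big(F_{xy}\,p(x)-F_{yx}\,p(y)+w_{xy}J_{p(x),p(y)}\big).$$

Its coordinates sum to zero, and $\Phi_x^z(p)\ge\nu(x)p^z_\circ(x)-\tau p^z(x)$ for a sufficiently large constant $\tau$. Thus $p\mapsto p+\Phi(p)/\tau$ is a continuous map of the set of soft labelings into itself. Brouwer's theorem gives $p$ with $\Phi(p)=0$, and the last inequality shows that $p$ is positive.

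Sum $\Phi_x^z(p)=0$ over $x\in X$. Edges inside $X$ cancel. An edge $e=\{x,y\}$ leaving $X$ contributes at most $2w_e\max(p^z(x),p^z(y))\le4w_ep^z(e)$ in absolute value. This proves (7).

Next take the inner product of $\Phi_x(p)=0$ with $\ln p(x)$ and sum over $x$:

$$\sum_x\nu(x)\,p_\circ(x)\cdot\ln p(x)+\nu'[p]=\sum_{(x,y)}F_{xy}\,p(x)\cdot\ln\frac{p(x)}{p(y)}+\sum_{\{x,y\}}w_{xy}\,J_{p(x),p(y)}\cdot\ln\frac{p(x)}{p(y)}.$$

Since relative entropy is nonnegative, the left side is at most $\nu'[p]-\nu[p_\circ]$ and the first sum on the right is nonnegative. Applying (9) to the second sum gives (8). ■

Taking $X=V$ in (7) shows that the mass of each label is conserved.

### 3.3 Splitting a Piece

Fix a positive measure $\pi$ on $V$. A *region* is a nonnegative function $A$ on $V\cup E$. It has mass $\pi_A(x)=\pi(x)A(x)$, capacities $c_A(e)=c_eA(e)$, and perimeter

$$\mathrm{per}(A)=\sum_{e=\{x,y\}}c_e\big(|A(x)-A(e)|+|A(y)-A(e)|\big).$$

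The perimeter is a seminorm. For a soft labeling $p$, the triangle inequality gives

$$\sum_z\mathrm{per}(Ap^z)\le\mathrm{per}(A)+\mathrm{TV}_{c_A}(p).\tag{10}$$

A *piece* consists of a region $A$, a *core* region $A'\le A$ of positive mass, and a *rate* $\phi>0$, subject to two conditions. Let $\gamma$ be $\pi_{A'}$ scaled up to total mass $|\pi_A|$, and call $X$ *light* if $\gamma(X)\le|\gamma|/2$. We require

- **(P1)** $\phi\,\pi_A(X)\le c_A(\partial X)$ for every light $X$;
- **(P2)** $2\phi\,\mathrm{Ent}_\gamma(u)\le\mathrm{TV}_{c_{A'}}(u)$ for every $u\ge0$.

Since $2\ln2>1$, condition (P2) implies

$$\phi\,\gamma(X)\le c_A(\partial X)\qquad\text{for light }X.\tag{11}$$

In particular, (P2) implies (P1) when $A'=A$. Either $X$ or its complement is light, so (P1) and (11) give $\phi\,|\pi_A(X)-\gamma(X)|\le c_A(\partial X)$ for every $X$. We denote a piece by its region, and put

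$$\Psi_A=\max\{\mathrm{per}(A),\mathrm{per}(A')\}/\phi.$$

We now split a piece. Fix an integer $K\ge2$, and let $\eta=1/(128K^2)$ and $\theta=1-2^{-K}$. Abbreviate $\mu=\pi_A$, $w=c_A$ and $w'=c_{A'}$. There are three steps.

1. Apply Lemma 1 to $\mu,w$ with $\lambda=32\phi$, obtaining $Z$ and $\Delta$. Let $p_0$ label each vertex by its block. Then $\mathrm{TV}_w(p_0)\le64\phi\Delta$.
2. Drain the mass into the core. For $k=1,\dots,K$, obtain $p_k$ from $p_{k-1}$ by Lemma 2 with weights $w$, $\nu=2\phi\mu$ and $\nu'=\phi(\mu+\gamma)$.
3. Mix the labels inside the core. Put $q_0=\theta^{-1}\sum_{k=1}^K2^{-k}p_k$. For $j=1,\dots,K$, obtain $q_j$ from $q_{j-1}$ by Lemma 2 with weights $w'$ and $\nu=\nu'=\phi\gamma$.

The *tail* of a label $z$ is the region

$$B_z=\eta\Big(\sum_{k=0}^K2^{-k}Ap_k^z+\sum_{j=1}^KA'q_j^z\Big),$$

with core $B'_z=\eta Ap_0^z$ and rate $\phi/(16K)$. The part of $A$ left over is

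$$A''=A-\sum_zB_z=(1-\eta-\eta\theta)A-\eta KA'.$$

It satisfies $A/2\le(1-2K\eta)A\le A''\le A$. The *head* of $z$ is $A_z=A''p_0^z$. It is its own core and has rate $8\phi$. On both vertices and edges we have

$$\sum_z(A_z+B_z)=A.\tag{12}$$

Two groups of estimates describe this construction. The first concerns transport. Define measures $\mu_k^z=2^{-k}\mu p_k^z$ and $\gamma_j^z=\theta\gamma q_j^z$, so that $\mu_0^z=\mu1_z$. Multiply (7) by $2^{-k}$ in step 2 and by $\theta$ in step 3, and add over consecutive stages. For all $X$ and $0\le j,k\le K$ we get

$$|\mu_0^z(X)-\mu_K^z(X)-\gamma_j^z(X)|\le\frac{4c_{B_z}(\partial X)}{\eta\phi},\qquad \mu_k^z(X)\le\mu_0^z(X)+\frac{4c_{B_z}(\partial X)}{\eta\phi}.\tag{13}$$

Since $\pi_{A'}\le\gamma\le2\theta\gamma$, it follows that

$$\pi_{B_z}(X)\le(3K+1)\big(\eta\mu_0^z(X)+4c_{B_z}(\partial X)/\phi\big),\qquad |\pi_{B_z}|\le4K\eta\,\mu(z)\le\mu(z).\tag{14}$$

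The second group concerns entropy. Multiplying (8) by $2^{-k}$ in step 2 and summing, with $\mu[p_0]=0$, gives

$$\frac12\sum_{k=1}^K2^{-k}\mathrm{TV}_w(p_k)\le\phi\Big(2^{-K}\mu[p_K]+\sum_{k=1}^K2^{-k}\gamma[p_k]\Big)\le\phi\Delta.\tag{15}$$

The last inequality uses superadditivity of $h$ and conservation of the label masses.

In step 3 let $I_j=\sum_z\mathrm{Ent}_\gamma(q_j^z)$. The mass $\gamma(q_j^z)$ is independent of $j$ and is at most $2\mu(z)$. Hence (6) gives $I_0\le2\Delta$, while (P2), (8) and (6) give

$$\phi I_j\le\tfrac12\mathrm{TV}_{w'}(q_j)\le\phi(I_{j-1}-I_j).$$

Therefore

$$I_K\le2^{1-K}\Delta,\qquad\sum_{j=1}^K\mathrm{TV}_{w'}(q_j)\le4\phi\Delta.\tag{16}$$

**Lemma 3** *The head and tail of every label with $\mu(z)>0$ are pieces. Summing over these pieces $C$, with rates $\phi_C$, we have*

$$\sum_C\frac{C}{\phi_C}\le\frac{A}{2\phi},\qquad\sum_Ch(\pi_C)\le h(\pi_A)-\frac\Delta2,\qquad\sum_C\Psi_C\le\frac{\Psi_A}2+13\Delta.\tag{17}$$

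*Moreover, $\sum_z\mathrm{per}(A_z+B_z)\le\phi\,(3\Psi_A+65\Delta)$.*

PROOF: A head has mass at most $\mu1_z$ and capacities at least $w^z/2$. So (5) with $\lambda=32\phi$ gives (P2) at rate $8\phi$, and (P1) follows.

For a tail, the scaled core measure is a multiple of $\mu1_z$, and by (14) the multiplier is at most $4K\eta$. The core capacities are at least $\eta w^z$. So (5) gives (P2) at rate $\phi/(16K)$. If $X$ is light for the tail, then (5) also gives

$$\eta\phi\,\mu_0^z(X)\le\frac{\eta w^z(\partial X)}{32\ln2}\le\frac{c_{B_z}(\partial X)}{16}.$$

Now (14) and $(3K+1)(4+\frac1{16})\le16K$ give (P1).

The heads sum to at most $A$ and the tails to at most $2K\eta A$. Thus $\sum_C C/\phi_C\le(\frac18+\frac14)A/\phi$.

By superadditivity, $h(\pi_A)\ge h(\pi_{A''})+\sum_zh(\pi_{B_z})$. Also

$$h(\pi_{A''})=\sum_zh(\pi_{A_z})+h\big((\pi_{A''}(z))_z\big),$$

and the last term is at least $\Delta/2$ because $A''\ge A/2$. This proves the second inequality.

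Finally, (10), (15) and (16) give

$$\sum_z\mathrm{per}(A_z)\le\phi(2\Psi_A+64\Delta),\qquad\sum_z\max\{\mathrm{per}(B_z),\mathrm{per}(B_z')\}\le\eta\phi(2K\Psi_A+70\Delta).$$

Dividing by the two rates proves the third inequality. Adding the two bounds proves the last claim. ■

Call a label $z$ *good* if

$$\mu(z)>0,\qquad\mu_K^z(V\setminus\{o\})\le\mu(z)/16,\qquad\mathrm{Ent}_\gamma(q_K^z)\le\mu(z)/128.$$

Thus a good label has been almost completely drained and mixed.

**Lemma 4** *The regions $A_z+B_z$ of the labels that are not good have total mass at most $2^{-K}(32\mu(V\setminus\{o\})+512\Delta)$. If $z$ is good, $o\notin T$, $\gamma(T)\le|\gamma|/16$ and $\mu(z\cap T)\ge\mu(z)/4$, then*

$$\eta\phi\,\mu(z)\le64\,c_{B_z}(\partial T).$$

PROOF: By (14), the region $A_z+B_z$ has mass at most $2\mu(z)$. The first claim follows from $\sum_z\mu_K^z=2^{-K}\mu$ and (16).

For the second, let $s=|\gamma_K^z|\le\mu(z)$. Pinsker's inequality gives

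$$\gamma_K^z(T)\le s\,\frac{\gamma(T)}{|\gamma|}+\sqrt{s\,\mathrm{Ent}_\gamma(q_K^z)/2}\le\frac{\mu(z)}8.$$

Hence $\mu_0^z(T)-\mu_K^z(T)-\gamma_K^z(T)\ge\mu(z)/16$, and (13) applies. ■

## 4 From Pieces to Dilations

We first assume that $G$ is connected, has at least one edge, and satisfies $1\le c_e\le n^6$. These assumptions are removed in Section 4.2.

### 4.1 The Tree of Pieces

Let $\rho$ be any probability distribution on $V\setminus\{o\}$. Put $\pi(x)=\rho(x)+1/n$ for $x\ne o$, and $\pi(o)=2c(E)$. Then $\pi(V\setminus\{o\})\le2\le\pi(o)$, and

$$\Lambda:=h(\pi)\le2\ln(n|\pi|)+2=O(\log n).$$

The constant region $A=A'=1$ is a piece with rate $1/(2\Lambda)$. Indeed, every nontrivial $X$ has $\mathrm{Ent}_\pi(1_X)\le\Lambda$ and $c(\partial X)\ge1$. We call this the *top* piece.

Let $\ell=\lceil9\log_2n\rceil$. Choose $K=O(\log\log n)$, independent of $\rho$, so that

$$2^{-K}(64\ell+1024\Lambda)\le1/2.\tag{18}$$

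Starting from the top piece, split pieces for $\ell$ generations and keep only good labels. We obtain a finite tree with three kinds of nodes. Each node $v$ is given a conductance $\kappa_v$ on the edge above it.

- A piece $A$ of rate $\phi$ has conductance $\phi|\pi_A|$.
- Below a piece that is split, each good label $z$ has a *junction* with region $A_z+B_z$ and conductance $\eta\phi\,\pi_A(z)$. Its children are the head and the tail.
- Below a piece of the last generation, each $x\ne o$ with $A(x)>0$ has a leaf, called a *copy* of $x$, with conductance $\phi\,\pi_A(x)$.

The edge above the top piece leads to an extra node, the ground. Let $g_\rho(U)$ be the effective conductance between the ground and the set of all copies of vertices of $U$.

This function is a dilation count. Start the network random walk at the top piece and stop it at the ground. Let $C$ be the set of vertices for which it visits a copy. Then $g_\rho(U)=\kappa_{\rm top}\Pr(C\cap U\ne\emptyset)$ (see [12, Chapter 2]), which has the form (4). The next two lemmas bound it from above and below.

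**Lemma 5** *For all $U$, $g_\rho(U)\le64f(U)$.*

PROOF: Fix $T\subseteq V\setminus\{o\}$. We prove the following claim by induction from the leaves. If $T$ is light for a piece $A$, then the copies of $T$ below $A$ can be separated from the parent of $A$ by tree edges of total conductance at most $64c_A(\partial T)$.

In the last generation we cut the edges above these copies and use (P1).

Consider an earlier piece. If $\gamma(T)>|\gamma|/16$, cut the edge above $A$. By (11) its conductance $\phi|\gamma|$ is at most $16c_A(\partial T)$. Otherwise treat each good label separately.

- If $\mu(z\cap T)\ge\mu(z)/4$, cut the edge above its junction. By Lemma 4 this costs at most $64c_{B_z}(\partial T)$.
- If $\mu(z\cap T)<\mu(z)/4$, then $T$ is light for both the tail and the head, since $A''\ge A/2$. By induction the cost is at most $64(c_{A_z}(\partial T)+c_{B_z}(\partial T))$.

By (12) these costs sum to at most $64c_A(\partial T)$, proving the claim.

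Every $T\subseteq V\setminus\{o\}$ is light for the top piece. Effective conductance is at most the conductance of any separating set of edges. Taking $T$ optimal in (2) finishes the proof. ■

Call a measure $\sigma$ on $V\setminus\{o\}$ *feasible* if $\sigma(X)\le c(\partial X)$ for every $X\subseteq V\setminus\{o\}$. By the max-flow min-cut theorem, there is a feasible $\sigma$ supported on $U$ with $|\sigma|=f(U)$.

**Lemma 6** *There are a number $\mathcal R=O(K^2\log n)$, independent of $\rho$, and a function $y_\rho\ge0$ on $V\setminus\{o\}$ such that $\rho(y_\rho)\ge1/(4\mathcal R)$ and*

$$g_\rho(U)\ge\sigma(y_\rho)$$

*for every $U$ and every feasible $\sigma$ supported on $U$.*

PROOF: For a region $v$, apply feasibility to the level sets of $v$ above the value $v(o)$. Since $|\sigma|\le c(E)$, we get

$$\sigma(v)\le\mathrm{per}(v)+c(E)\,v(o).\tag{19}$$

For each last-generation piece $A$, send current $\sigma(x)A(x)$ from its copy of $x$ to the ground. The total current is $\sigma(s)$, where $s(x)=\sum_{A\text{ last}}A(x)$. By (12), the current on the edge above a piece or junction with region $v$ is at most $\sigma(v)$. Using (19) and $\sigma(x)\le c(E)$, the dissipated energy is at most $\sigma(r)$, where

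$$r(x)=\sum_{v}v(x)\,\frac{\mathrm{per}(v)+c(E)v(o)}{\kappa_v}+\frac{c(E)}{\pi(x)}\sum_{A\text{ last}}\frac{A(x)}{\phi_A}.$$

The first sum runs over pieces and junctions. Thomson's principle [12] says that effective conductance is at least the squared current divided by the energy. Hence

$$g_\rho(U)\ge\sigma(2ts-t^2r)\qquad\text{for every }t>0.\tag{20}$$

We now average $s$ and $r$. Write $\Delta_A$ for the value of $\Delta$ at a piece that is split. The top piece has $\Psi=0$. Summing (17) over the tree therefore gives

$$\sum_A\Delta_A\le2\Lambda,\qquad\sum_A\Psi_A\le52\Lambda,\qquad\sum_A\frac{\pi_A(V\setminus\{o\})}{\phi_A}\le8\Lambda.\tag{21}$$

Each generation has mass at most 2 outside $o$. By Lemma 4 and (18), the discarded mass satisfies $\sum_{x\ne o}\pi(x)(1-s(x))\le1/2$. Since $\rho\le\pi$ and $s\le1$, we have $\rho(s)\ge1/2$.

Next consider $\sum_{x\ne o}\pi(x)r(x)$. Every region satisfies $c(E)v(o)\le|\pi_v|$. There are three kinds of contributions.

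- A piece $A$ contributes at most $\Psi_A+\pi_A(V\setminus\{o\})/\phi_A$.
- A junction $v$ below $A$ has $\kappa_v\ge\eta\phi_A|\pi_v|/2$. By Lemma 3, the junctions below $A$ together contribute at most $\frac2\eta\big(3\Psi_A+65\Delta_A+\pi_A(V\setminus\{o\})/\phi_A\big)$.
- By the first inequality in (17), the leaves contribute at most $n\,c(E)\,2^{-\ell}\cdot2\Lambda\le2\Lambda$.

With (21) this gives $\rho(r)\le\mathcal R$ for some $\mathcal R=O(K^2\log n)$.

Take $t=1/(2\mathcal R)$ and $y_\rho=(2ts-t^2r)_+$. Then $\rho(y_\rho)\ge1/(4\mathcal R)$. The restriction of $\sigma$ to $\{y_\rho>0\}$ is still feasible, and applying (20) to it completes the proof. ■

### 4.2 Proof of Theorem 1

Some finite convex combination of the functions $y_\rho$ is at least $1/(8\mathcal R)$ at every $x\ne o$. Otherwise a hyperplane would separate their convex hull from the orthant of such functions. Its normal is nonnegative, and can be scaled to a distribution $\rho$. This would give $\rho(y_\rho)\le1/(8\mathcal R)$, contrary to Lemma 6.

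Let $g$ be the same combination of the functions $g_\rho/64$. Lemmas 5 and 6 give $g\le f\le512\,\mathcal R\,g$. This proves the theorem under the assumptions of this section.

Now let the capacities be arbitrary. For each integer $j$, form $G_j$ by deleting the edges of capacity below $n^{3j}$ and lowering the capacities above $n^{3j+6}$ to that value. Let $f_j\le f$ be its cut function. Only the component of $o$ affects $f_j$. After scaling, the case just proved applies to this component and gives $g_j\le f_j\le512\,\mathcal R\,g_j$. If the component is $\{o\}$, take $g_j=0$.

Suppose $n^{3j+3}\le f(U)<n^{3j+6}$. Every cut either contains a lowered edge or loses at most $n^{3j+2}$ by deletion. Hence $f_j(U)\ge f(U)/2$. Furthermore, $f_i(U)=0$ for $i\ge j+2$, and $f_i(U)\le n^{3i+8}$ for all $i$. It follows that $\sum_if_i(U)\le5f(U)$. If $f(U)=0$, every $f_i(U)$ vanishes. Thus $g=\frac15\sum_ig_i$ is a dilation count with $g\le f\le5120\,\mathcal R\,g$. ■

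## 5 Discussion of special cases

### 5.1 The Pixel Lattice

In this section we show that the logarithm in Theorem 1 is needed for a standard image prior. The test sets are random Cantor sets. Similar sets give lower bounds for group Steiner trees [11] and are known to have small projections [13]. Here the argument must apply to structuring elements of arbitrary shape.

**Theorem 2** *Let the features form a $k\times k$ lattice with $k=2^\ell\ge2$, so that $m=k^2$. Let $a_i=1$, and let $\beta_{\{i,j\}}=k$ for horizontal and vertical neighbors and $0$ otherwise. If a dilation count satisfies $g\le f\le Dg$, then $D\ge(\log_2m)/214$.*

For each dyadic square $Q$ define a random set $U_Q$. If $Q$ is a pixel, then $U_Q=Q$. Otherwise choose two distinct quadrants uniformly at random, and take the union of their independently generated sets. Let $U$ be the set obtained for the whole lattice. It has $k$ pixels, of which at most $s$ lie in any dyadic square of side $s$. The theorem follows by comparing two lemmas.

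**Lemma 7** *Every outcome satisfies $f(U)\ge7k^2/16$.*

PROOF: Let $T\supseteq U$. If $|T|\ge k^2/2$, the edges to the terminal already cost enough. Otherwise, for each $x\in U$, take the parent of the largest dyadic square that contains $x$ and is at least half filled by $T$. The fraction of this parent filled by $T$ lies in $[\frac18,\frac12)$. The maximal squares among these parents are disjoint and cover $U$.

Such a square of side $s$ contains at least $7s^4/64$ ordered pairs of pixels with the first in $T$ and the second outside. Join each pair by a horizontal segment followed by a vertical one. At most $s^3/4$ of these paths use a given edge in a given direction. So the square contains at least $7s/16$ edges leaving $T$, and at most $s$ pixels of $U$. Summing over the squares gives at least $7k/16$ cut edges, each of capacity $k$. ■

**Lemma 8** *If a dilation count satisfies $g\le f$, then $\mathbb E\,g(U)\le140k^2/(3\ell)$.*

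PROOF: Let $x_Q(C)=\Pr(C\cap U_Q\ne\emptyset)$ and $\psi(x)=x+x^2/6$. Let $x_1,\dots,x_4$ be the values at the quadrants of $Q$, and put $s=\frac12\sum_i x_i$. Then $x_Q=s-\frac16\sum_{i<j}x_ix_j\le s$, and so

$$\psi(x_Q)+\frac{x_Q^2}6\le x_Q+\frac{s^2}3=\frac12\sum_i\psi(x_i).\tag{22}$$

For a function $\chi(Q,C)$ write $\langle\chi\rangle_j=2^{j-\ell}\sum_Q\sum_C\omega_C\,\chi(Q,C)$, where $Q$ runs over the dyadic squares of side $2^j$. Since $g(Q)\le f(Q)\le4^j+4k2^j$, we have

$$\langle\delta(C\cap Q\ne\emptyset)\rangle_j\le5k^2.$$

Put $u_j=\langle\psi(x_Q)\rangle_j$. Then $u_j\le35k^2/6$ and $\langle x_Q\rangle_j\ge6u_j/7$. By (22) and the Cauchy–Schwarz inequality,

$$u_{j-1}\ge u_j+\tfrac16\langle x_Q^2\rangle_j\ge u_j+\epsilon u_j^2,\qquad\epsilon=\frac6{245k^2}.$$

We may assume $u_\ell>0$. Since $\epsilon u_j\le1/7$, we get $1/u_j-1/u_{j-1}\ge7\epsilon/8=3/(140k^2)$. Summing over $j=1,\dots,\ell$ and using $\mathbb E\,g(U)\le u_\ell$ proves the lemma. ■

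The two lemmas give $D\ge3\ell/320\ge(\log_2m)/214$, which is Theorem 2.

### 5.2 Search over Translations

Suppose feature $i$ sits at pixel position $M_i$, and $d_i(L)=d(L+M_i)$ for a cost image $d$ with $N$ pixels and values in $\{0,\dots,2^b-1,\infty\}$. Quantized distance transform likelihoods have this form. We consider the translations $L$ that keep the object inside the image. Assume that the $a_i$ and $\beta_{\{i,j\}}$ are nonnegative integers. Put

$$n=\max\{16,\ m(b+1)+1\},\qquad k=\Big\lceil\log_2\Big(n\big(1+\sum_ia_i\big)\Big)\Big\rceil.$$

**Theorem 3** *Under these assumptions there is a random family of $O((b+1)\,k\log(Nk))$ binary masks, drawn independently of the image, with the following property. For every cost image, with probability at least $1-1/N$, one binary dilation per mask yields estimates $\hat H_L$ such that*

$$\min_SH_L(S)\le\hat H_L\le4D(n)\min_SH_L(S)\qquad\text{for all }L.$$

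*Given the masks, each dilation takes $O(N\log N)$ arithmetic operations.*

PROOF: Multiply the count of Theorem 1 by $D(n)$, so that $f\le g\le D(n)f$. Then $g(U)$ is either zero or lies between 1 and $D(n)\sum_ia_i$. We estimate it by sampling at geometric rates, as in [6].

For each of the $O(k)$ integers $j\ge0$ with $2^j\le D(n)\sum_ia_i$, select each structuring element $C$ independently with probability $1-\exp(-\omega_C/2^j)$. Let $X_j$ be the union of the selected elements. Then

$$\Pr(X_j\cap U\ne\emptyset)=1-\exp(-g(U)/2^j).$$

This exceeds $0.63$ when $2^j\le g(U)$, and is below $0.4$ when $2^j\ge2g(U)$.

Draw $O(\log(Nk))$ independent copies of each $X_j$. Let $\hat H_L=2^{j+1}$ for the largest $j$ such that at least half of the copies meet $U_L$, and let $\hat H_L=0$ if there is no such $j$. Hoeffding's inequality and a union bound give $g(U_L)\le\hat H_L\le4g(U_L)$ for all $L$, with the stated probability. Now use (3).

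It remains to compute the intersections. Split $d$ into $b+1$ binary planes, one for the value $\infty$ and one for each bit of the finite values. A copy of $X_j$ splits correspondingly into $b+1$ masks. It meets $U_L$ exactly when some mask, translated by $L$, meets its plane. For all $L$ at once, this test is a binary dilation, which can be computed by a fast Fourier transform. ■

For polynomially bounded parameters and costs, the whole search therefore takes $N\cdot\mathrm{polylog}(Nm)$ operations once the masks are known, regardless of the number of interacting pairs. The location with the smallest estimate has energy within a factor $4D(n)$ of the best location.

## 6 Conclusion

We have shown that every attractive pairwise matching energy of the form (1), with Hausdorff or quantized likelihoods, is approximated by a dilation count. The factor is $O(\log n\,(\log\log n)^2)$, and a factor $\Omega(\log n)$ is unavoidable on the pixel lattice. Thus the exact agreement found for chains cannot be extended even to a constant-factor approximation in two dimensions, while no undirected graph is much worse than the lattice.

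The guarantee concerns the value of the energy, and does not by itself give a labeling or a bound on detection rates. Our construction uses a fixed point theorem and optimal graph partitions, and we have not shown that the masks can be found in polynomial time. It also remains open whether the factor $(\log\log n)^2$, which comes from the $K$ stages of draining and mixing, can be removed.

## References

[1] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

[2] Y. Boykov and D. Huttenlocher. A new Bayesian framework for object recognition. Technical report, Cornell University, October 1998.

[3] Y. Brenier. Extended Monge–Kantorovich theory. In *Optimal Transportation and Applications*, Lecture Notes in Mathematics 1813. Springer, 2003.

[4] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5:131–295, 1954.

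[5] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[6] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2):182–209, 1985.

[7] L. Ford and D. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[8] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[9] D. Greig, B. Porteous, and A. Seheult. Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society, Series B*, 51(2):271–279, 1989.

[10] W. Gustin. Boxing inequalities. *Journal of Mathematics and Mechanics*, 9:229–239, 1960.

[11] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36(5):1494–1511, 2007.

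[12] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[13] Y. Peres and B. Solomyak. How likely is Buffon's needle to fall near a planar Cantor set? *Pacific Journal of Mathematics*, 204(2):473–496, 2002.

[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *ACM Symposium on Theory of Computing*, pages 255–264, 2008.

[15] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *European Symposium on Algorithms*, 2014.

[16] One tree for all cuts: tight bounds and polynomial-time constructions. Preprint, arXiv:2612.47002.
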